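# Cross-Aggregation Sets the Curvature: An Exact Sharpness Law for Multi-Model Federated Learning under Small Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedCross trains $K$ middleware models and mixes each with one collaborator using weights $\alpha$ and $1-\alpha$. It has been observed to reach flatter and more accurate solutions than FedAvg. This paper determines the curvature that each method aims for. We consider smooth overparameterized models, $E$ full-batch local steps of size $\eta$, and randomly sampled clients whose losses differ by order $\sigma$. Starting from a stable minimizer, and letting $\sigma\to0$ with all hyperparameters fixed, we derive the exact motion of the global model along the manifold of minimizers.

When $E(1-1/K)>1$, this motion has a **curvature set point** $h^*$. Under isotropic heterogeneity, it is the gradient flow of a regularizer that favors moving every nonzero Hessian eigenvalue toward $h^*$. FedAvg has $1-2/K\le\eta h^*\le1-1/K$. In-order FedCross has $\eta h^*\le2\alpha(1-\alpha)$, with equality in the limit $E\to\infty$.

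For a diagonal linear network with odd $E\ge3$ and small $\eta$, the law gives an exponential separation in the number of training inputs. FedCross with $\alpha$ close enough to one recovers an $s$-sparse target in dimension $d$ to any prescribed accuracy from $O(s\log^4d)$ inputs, under both in-order and lowest-similarity selection. FedAvg ends with constant relative error even with $d/(64s)$ inputs.

## I. Introduction

In Federated Learning (FL), a server combines models that clients have trained on private data. FedAvg [1] replaces all returned models by their average. FedCross, proposed by Hu et al. [2], keeps them as separate middleware models and moves each only slightly toward one collaborator. At the same communication cost, it produced flatter valleys and higher test accuracy, with the best results at $\alpha=0.99$. The convergence analysis in [2] concerns strongly convex losses, which have only one minimizer, so it cannot explain why the two methods select different solutions.

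As a motivating example, consider the model $F=(u^2-v^2)/2$ with $u,v>0$ and squared loss. Its sharpness at a minimizer is $u^2+v^2=2\sqrt{F^2+u^2v^2}$, so flatness is governed by the product $uv$. A gradient step with residual $\lambda$ multiplies $uv$ by $1-\eta^2\lambda^2$. In contrast, the average of two distinct points with the same product has a larger product. Thus local steps flatten the model and averaging sharpens it. Clients with conflicting labels keep both effects active indefinitely.

This raises the question of *where the two effects balance, how the aggregation rule controls the balance, and whether it changes what can be learned*. We answer it in the limit of small heterogeneity, for full-batch local steps started at a stable minimizer. The contributions are as follows.

- We derive the limiting dynamics for every smooth architecture and every periodic doubly stochastic schedule that mixes the models. The step size, the number of local steps and the aggregation weights are all finite (Theorem 1).
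- We show that lowest-similarity selection follows the dynamics of uncoupled training up to an error $O(\sqrt{(1-\alpha)\log K})$, under a transversality condition (Theorem 2).
- We compute the set point $h^*$, which depends on neither the architecture nor the clients' data. For $K=10$, $\alpha=0.99$ and $E\ge2$, it is at least 40 times smaller for in-order FedCross than for FedAvg (Theorem 3).
- We prove a global separation in sparse regression. In the long run, FedAvg loses the target even when started near it, while FedCross finds it even when started far away (Theorem 4).

Section II gives the setting and related work. Section III derives the law. Section IV applies it to flatness and accuracy, and Section V concludes.

## II. Preliminaries and Related Work

### A. Preliminaries

Let $F(w)\in\mathbb R^n$ collect the outputs of a model on a finite set of inputs. Client $j\in\{1,\dots,N\}$ has loss
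$$f_j(w)=\ell(F(w))+\sigma e_j(F(w)),\qquad \sum_je_j=0 .$$
The global loss is $\ell\circ F$. The terms $e_j$ can describe client-specific labels or input frequencies.

The server holds $K\ge2$ models $w_t^1,\dots,w_t^K$. In round $t$, each model goes to an independent, uniformly random client. That client takes $E$ gradient steps of size $\eta$ and returns $v_t^i$. The server then sets
$$w_{t+1}^i=\sum_jP_t(i,j)\,v_t^j .$$
The global model is $\bar w_t=\frac1K\sum_iw^i_t$. Write $\gamma=1-\alpha$, where $\alpha\in[1/2,1)$.

- **FedAvg** uses $P_t(i,j)=1/K$.
- **In-order FedCross** puts weight $\alpha$ on $i$ and weight $\gamma$ on $i+1+(t\bmod(K-1))$, with indices modulo $K$.
- **Lowest-similarity FedCross** puts weight $\alpha$ on $i$ and weight $\gamma$ on an index $j\ne i$ that minimizes the cosine similarity of $v_t^i$ and $v_t^j$.

### B. Related Work on Implicit Regularization

The closest results fall into three categories.

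*Single-model analyses* show that label noise moves SGD toward flat minimizers [3]–[5]. Li, Wang and Arora [5] describe this as a slow motion on the manifold of minimizers and deduce sparse recovery. We adopt their viewpoint. Damian, Ma and Lee [4] obtain a regularizer at finite step size, which is the special case of ours with one local step and no aggregation.

*Analyses of local training* point in two directions. Gu et al. [6] prove that local SGD on homogeneous data strengthens the flattening drift as $\eta\to0$. For heterogeneous data, one-round expansions contain a gradient-variance term [7]. Lim, Kim and Moon [8] argue, for $\eta\ll1/E$, that this term sharpens FedAvg, in line with the experiments of [9]. The initial sharpening is therefore a known effect. Our law determines the curvature at which it stops and the dependence of that curvature on the aggregation rule.

*Analyses of model disagreement* interpret decentralized SGD as a sharpness-aware method [10]. Wang and Johansson [11] compute the stationary disagreement for homogeneous data with the Hessian frozen, and observe flatter minima under weaker mixing. Here we prove how the Hessian itself evolves, with heterogeneous clients and several local steps.

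## III. The Sharpness Law

### A. Overview of the Law

**Assumption III.1.** The functions $F,\ell,e_j$ are smooth, and $\ell$ has a minimizer $y$ with $\nabla^2\ell(y)=I$. The vectors $\xi_j=-\nabla e_j(y)$ have covariance $\Sigma=\frac1N\sum_j\xi_j\xi_j^\top\succ0$.

Any positive definite $\nabla^2\ell(y)$ can be normalized to $I$ by a linear change of the outputs. We call the heterogeneity *isotropic* if $\Sigma=I$.

**Assumption III.2.** The matrices $P_t$ are deterministic, periodic and doubly stochastic. Their product over one period has norm less than one on $\mathbf 1^\perp$.

FedAvg satisfies this assumption. So does in-order FedCross, because its round with shift one is already a strict contraction on $\mathbf 1^\perp$.

Let $J$ be the Jacobian of $F$, let $G=JJ^\top$, and define the manifold of stable minimizers
$$\Gamma=\{m:\ F(m)=y,\ \ 0\prec G(m)\prec(2/\eta)I\}.$$
On $\Gamma$, the eigenvalues of $G$ are the nonzero eigenvalues of the Hessian of the global loss. Let $\Pi_m$ project onto the tangent space $\ker J(m)$, and put
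$$\mathcal D_m(M)=\Pi_m\sum_{a,b}M_{ab}\,\nabla^2F_a(m)\,\nabla F_b(m).$$

The schedule enters only through the numbers
$$\rho_k=\text{the average over one period in }t\text{ of }\ \tfrac1K\|P_{t+k-1}\cdots P_t\|_F^2 .$$
They are nonincreasing, start at $\rho_0=1$ and tend to $1/K$. Define
$$Q=I-\eta G,\qquad B=Q^E,\qquad U=(I-B)\Sigma(I-B),\qquad Y=\sum_{k\ge1}\rho_kB^{k-1}UB^{k-1}.$$
The limiting dynamics on $\Gamma$ is
$$\dot m=-\mathcal D_m(A),\qquad A=\eta\sum_{k=0}^{E-1}\big[Q^k(Y+\Sigma)Q^k-Q^k\Sigma\big]G^{-1}.\tag{1}$$
The *uncoupled flow* is (1) with $\rho_k\equiv1$. We denote its matrices by $Y_0$ and $A_0$.

For a scalar curvature $h\in(0,2/\eta)$, write $x=\eta h$, $q=1-x$ and $b=q^E$, and let
$$\varphi(b)=\sum_{k\ge0}(\rho_k-\rho_{k+1})b^{2k},\qquad g(h)=\frac{1-b}{h^2(2-x)}\Big[x-(1-b)\varphi(b)\Big].\tag{2}$$
In the bracket, the first term is the flattening of uncoupled training and the second is the sharpening caused by aggregation.

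### B. Convergence Analysis

#### 1) Notations

Fix a compact set $\mathcal K\subset\Gamma$. Near it, the nearest-point projection $\pi$ onto $\Gamma$ is smooth, equals $m$ on the normal fiber $m+\operatorname{range}J(m)^\top$, and has derivative $\Pi_m$ at $m$. With $r(w)=F(w)-y$, we have
$$w-\pi(w)=J^\top G^{-1}r(w)+O(|r(w)|^2).\tag{3}$$
Let $\bar b=\max_{\mathcal K}\|B\|<1$ and $C_0=3\max_j|\xi_j|/(1-\bar b)$. Throughout, $\sigma$ is sufficiently small. The constants in the next two lemmas do not depend on $\sigma$, $K$ or the aggregation weights.

#### 2) Proofs of Key Lemmas

**Lemma III.3 (Local training).** Suppose $m=\pi(w)\in\mathcal K$ and $r=r(w)$ satisfies $|r|\le C_0\sigma$. Let $v$ be the model returned by client $j$, and put $\lambda_k=Q^k(r-\sigma\xi_j)$. Then
$$r(v)=Br+\sigma(I-B)\xi_j+O(\sigma^2),\tag{4}$$
$$\pi(v)-m=-\mathcal D_m\Big(\eta\sum_{k<E}\lambda_k(\lambda_k+\sigma\xi_j)^\top G^{-1}\Big)+O(\sigma^3).\tag{5}$$
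For a random client, it follows that
$$\mathbb E\,\pi(v)-m=-\mathcal D_m\Big(\eta\sum_{k<E}\big[Q^k(rr^\top+\sigma^2\Sigma)Q^k-\sigma^2Q^k\Sigma\big]G^{-1}\Big)+O(\sigma^3).\tag{6}$$

*Proof:* One step is $w^+=w-\eta J(w)^\top\lambda$, where $\lambda=r-\sigma\xi_j+O(\sigma^2)$. Hence $r(w^+)=r-\eta G\lambda+O(\sigma^2)$. Expanding $J$ at $m$ gives
$$w^+=\big[w-\eta J(m)^\top\lambda\big]-\eta\sum_a\lambda_a\nabla^2F_a(m)(w-m)+O(\sigma^3).$$
The bracket lies in the normal fiber of $m$, at distance $O(\sigma)$ from $m$. There $\pi$ equals $m$ and has derivative $\Pi_m+O(\sigma)$. By (3),
$$\pi(w^+)=m-\mathcal D_m(\eta\lambda r^\top G^{-1})+O(\sigma^3).$$

We iterate this $E$ times. The projection moves by $O(\sigma^2)$, so all coefficients may be evaluated at $m$. The residual before step $k$ is $\lambda_k+\sigma\xi_j+O(\sigma^2)$. This proves (4) and (5). Equation (6) follows from $\mathbb E\xi_j=0$ and $\mathbb E\xi_j\xi_j^\top=\Sigma$. $\square$

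**Lemma III.4 (Aggregation).** Fix a constant $C_1$. Suppose $|r(v^j)|\le C_0\sigma$ and the points $m_j=\pi(v^j)\in\mathcal K$ have diameter $\delta\le C_1\sigma$. Then every convex combination $w=\sum_jc_jv^j$ satisfies
$$r(w)=\sum_jc_jr(v^j)+O(\sigma^2),\qquad \pi(w)=\sum_jc_jm_j+O(\sigma\delta).$$

*Proof:* The first identity is Taylor's formula. For the second, the normal projectors at $m_j$ and $m_1$ differ by $O(\delta)$. So $v^j=m_j+z_j+O(\sigma\delta)$, where $z_j=O(\sigma)$ is normal at $m_1$. Expanding $\pi$ at $m_1+\sum_jc_jz_j$ gives
$$\pi(w)=m_1+\Pi_{m_1}\sum_jc_j(m_j-m_1)+O(\sigma\delta).$$
The normal part of $m_j-m_1$ is $O(\delta^2)$, so the projector can be dropped. $\square$

By (4) and the choice of $C_0$, the bound $\max_i|r(w_t^i)|\le C_0\sigma$ persists under any aggregation rule, as long as the projections remain in $\mathcal K$ with diameter at most $C_1\sigma$.

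**Lemma III.5 (Spectral form).** If $e$ is a unit eigenvector of $G$ with eigenvalue $h$, then
$$e^\top Ae=g(h)\,e^\top\Sigma e.\tag{7}$$
If $G=hI$, then $A=g(h)\Sigma$. If $\Sigma=I$, then $A=g(G)$, and (1) is the gradient flow on $\Gamma$ of
$$\mathcal R(m)=\operatorname{tr}\psi(G(m)),\qquad \psi'=g/2 .$$

*Proof:* We have $e^\top Ye=\upsilon\,e^\top\Sigma e$, where $\upsilon=(1-b)^2\sum_{k\ge1}\rho_kb^{2k-2}$. Summation by parts gives $(1-b^2)\upsilon=(1-b)^2(1-\varphi)$, and therefore
$$(1+\upsilon)(1-b^2)=2(1-b)-(1-b)^2\varphi .$$
Summing the geometric series in (1), we obtain
$$\frac{e^\top Ae}{e^\top\Sigma e}=\frac\eta h\left[\frac{(1+\upsilon)(1-b^2)}{x(2-x)}-\frac{1-b}{x}\right]=g(h).$$

If $G=hI$, then $A$ is a multiple of $\Sigma$. If $\Sigma=I$, then $A$ is a function of $G$. In both cases (7) identifies it. Finally, $\nabla G_{ab}=\nabla^2F_a\nabla F_b+\nabla^2F_b\nabla F_a$, so $\nabla_\Gamma\mathcal R=2\mathcal D_m(\psi'(G))$. $\square$

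These lemmas yield the limit theorem.

**Theorem 1.** *Under Assumptions III.1 and III.2, let $m(\tau)\in\Gamma$ solve (1) on $[0,T]$, and start all models at $m(0)$. There is a constant $C$, independent of $\sigma$, such that for small $\sigma$, with probability at least $1-C\sqrt\sigma$,*
$$\max_{t\le T/\sigma^2}|\bar w_t-m(\sigma^2t)|\le C\sqrt\sigma .$$

*Proof:* Let $\mathcal K$ be a compact neighborhood in $\Gamma$ of the trajectory. Divide time into blocks of length $L\asymp\sigma^{-1/2}$, a multiple of the period. Stop at the first block that begins with $\pi(w_t^1)$ outside a smaller neighborhood of the trajectory.

By Lemmas III.3 and III.4, the vector of projections $(\pi(w_t^i))_i$ evolves by $P_t$ plus an $O(\sigma^2)$ perturbation. It starts at consensus, so Assumption III.2 keeps its diameter $O(\sigma^2)$. By induction, the hypotheses of both lemmas hold until the stopping time. Moreover, aggregation changes the mean projection $\bar m_t=\frac1K\sum_i\pi(w_t^i)$ by only $O(\sigma^3)$ per round.

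Consider a block starting at $t_0$. The projections move by $O(L\sigma^2)$ within it, so we evaluate all coefficients at $z=\pi(w_{t_0}^1)$. Unrolling (4) and using $\bar b<1$ gives
$$\frac{r(w_t^i)}\sigma=\sum_{k=1}^{t-t_0}\sum_j(P_{t-1}\cdots P_{t-k})_{ij}\,B^{k-1}(I-B)\,\xi^j_{t-k}+O(\bar b^{\,t-t_0}+\sigma).$$
Here $\xi_t^j$ belongs to the client that trains model $j$ in round $t$. These vectors are independent and centered, with covariance $\Sigma$. Conditionally on the past at $t_0$, the average of $rr^\top/\sigma^2$ over the models and the block therefore has mean $Y+O(1/L+\sigma)$. Substituting this into (6) yields
$$\mathbb E[\bar m_{t_0+L}-\bar m_{t_0}\mid\text{past}]=-L\sigma^2\,\mathcal D_z(A)+O(\sigma^2).$$

There are $O(\sigma^{-3/2})$ blocks, so these errors sum to $O(\sqrt\sigma)$. The centered block increments are martingale differences of size $O(\sigma^{3/2})$, with total variance $O(\sigma^{3/2})$. By Doob's inequality, their partial sums stay below $\sqrt\sigma$ with probability $1-O(\sqrt\sigma)$.

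The vector field in (1) is Lipschitz on $\mathcal K$. On the event above, Gronwall's inequality gives $|\bar m_t-m(\sigma^2t)|=O(\sqrt\sigma)$, which also excludes stopping. Finally, $\bar w_t=\bar m_t+O(\sigma)$. $\square$

### C. Lowest-Similarity Selection

This rule depends on the returned models and does not preserve their mean, so Theorem 1 does not apply. We trace each model's ancestry backward and bound how much noise the ancestry can select. The entropy bound on selection bias is in the spirit of Russo and Zou [12].

**Theorem 2.** *Under Assumption III.1, let $m^0(\tau)\in\Gamma$ solve the uncoupled flow on $[0,T]$, and suppose $J(m)m\ne0$ along it. There are $c,C>0$, independent of $\alpha$ and $K$, with the following property. If $\gamma\log K\le c$, then lowest-similarity FedCross with all models started at $m^0(0)$ satisfies*
$$\max_{t\le T/\sigma^2}|\bar w_t-m^0(\sigma^2t)|\le C\sqrt{\gamma\log K}$$
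*with probability tending to one as $\sigma\to0$.*

*Proof:* Choose a compact neighborhood $\mathcal K$ of the trajectory on which $J(m)m\ne0$. Stop when a projection leaves a smaller neighborhood.

*Step 1: The models stay together.* The vector $m$ is not tangent to $\Gamma$, so $m\mapsto m/|m|$ is locally bi-Lipschitz on $\mathcal K$. The collaborator of model $i$ maximizes $\big|v^i/|v^i|-v^j/|v^j|\big|$. Up to an additive $O(\sigma)$, this quantity is within constant factors of $|m_i-m_j|$, where $m_j=\pi(v^j)$.

Let $R$ and $z$ be the radius and center of the smallest ball containing the $m_j$. Each $m_i$ is at distance at least $R$ from some $m_j$. Hence there are $c_1,C_2>0$, independent of $\alpha$ and $K$, such that $R\ge C_2\sigma$ forces $|m_i-m_j|\ge c_1R$ for every selected pair. In that case
$$|\alpha m_i+\gamma m_j-z|^2\le(1-\alpha\gamma c_1^2)R^2 .$$
Convex combinations never increase the radius, and Lemmas III.3 and III.4 add only $O(\sigma^2)$ per round. For $\sigma$ small in terms of $\gamma$, induction gives $R\le2C_2\sigma$. All models are thus within $O(\sigma)$ of each other, with a constant independent of $\alpha$ and $K$.

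*Step 2: A corrected coordinate.* Put $\mathcal A(M)=\eta\sum_{k<E}Q^kMQ^kG^{-1}$ and $\mathcal L(M)=\sum_{k\ge0}B^kMB^k$. Define the smooth map
$$\Psi(w)=\pi(w)-\mathcal D_{\pi(w)}\big(\mathcal A\mathcal L(r(w)r(w)^\top)\big),$$
with all coefficients evaluated at $\pi(w)$.

The right side of (6) equals $-\sigma^2\mathcal D(A_0)-\mathcal D\mathcal A(rr^\top-\sigma^2Y_0)+O(\sigma^3)$. By (4), local training changes $\mathcal L(rr^\top)$ by $\sigma^2Y_0-rr^\top+O(\sigma^3)$ in expectation. The terms in $rr^\top$ cancel, leaving
$$\Psi(v_t^i)-\Psi(w_t^i)=-\sigma^2\mathcal D_{\pi(w^1_t)}(A_0)+Z_t^i+O(\sigma^3).$$
Here $Z_t^i=O(\sigma^2)$ has conditional mean zero, and we set it to zero after stopping. Step 1 and Taylor's formula also give
$$\Psi(w_{t+1}^i)=\sum_jP_t(i,j)\Psi(v_t^j)+O(\gamma\sigma^2).$$

*Step 3: Selection along the ancestry.* Fix $t_1\le T/\sigma^2$. Given the whole run, let $\nu$ be the law of the backward path with $i_{t_1}=1$ and $i_t\sim P_t(i_{t+1},\cdot)$. Unrolling Step 2 gives
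$$\Psi(w^1_{t_1})=m^0(0)-\sigma^2\sum_{t<t_1}\mathcal D_{\pi(w_t^1)}(A_0)+\mathbb E_\nu\sum_{t<t_1}Z_t^{i_t}+O(\gamma+\sigma).\tag{8}$$

Let $\mu$ be the law of the backward path that stays with probability $\alpha$ and otherwise moves to a uniformly random other index. It does not depend on the run, and
$$\mathrm{KL}(\nu\|\mu)=t_1\gamma\log(K-1)\le\Lambda:=T\gamma\log K/\sigma^2 .$$

Let $S$ be one coordinate of $\pm\sum_tZ_t^{i_t}$, and let $\theta=\sqrt{\gamma\log K}/\sigma^2$. For each fixed path, Hoeffding's lemma gives $\mathbb Ee^{\theta S}\le e^{C\Lambda}$. By Fubini's theorem and Markov's inequality, $\mathbb E_\mu e^{\theta S}\le e^{(C+1)\Lambda}$ except with probability $e^{-\Lambda}$. The Donsker–Varadhan inequality then gives
$$\mathbb E_\nu S\le\frac{\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^{\theta S}}{\theta}\le(C+2)T\sqrt{\gamma\log K}.$$

A union bound over times, coordinates and signs costs $O(\sigma^{-2}e^{-\Lambda})\to0$. Since $\Psi(w)=\pi(w)+O(\sigma^2)$, Gronwall's inequality applied to (8) proves the claim. It also excludes stopping when $c$ is small. $\square$

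## IV. Consequences for Flatness and Accuracy

We use the law to answer two research questions.

**RQ1 (Flatness):** Which curvature does each method select?

**RQ2 (Accuracy):** Can this difference decide whether a target is learned?

### A. The Curvature Set Point (RQ1)

**Theorem 3.** *Suppose Assumptions III.1 and III.2 hold and $E(1-1/K)>1$. Then $g$ has a unique zero $h^*$, which lies in $(0,1/\eta)$. The function $g$ is negative below $h^*$ and positive above it. Moreover:*

*(a) With $\kappa=1-1/K$ for FedAvg and $\kappa=2\alpha(1-\alpha)$ for in-order FedCross,*
$$\frac{\kappa E-1}{E-1}\le\eta h^*\le\kappa .$$

*(b) For every $\Sigma\succ0$, each point of $\Gamma$ with $G=h^*I$ is an equilibrium of (1). Conversely, $G=h^*I$ at every equilibrium where the $n^2$ vectors $\Pi_m\nabla^2F_a\nabla F_b$ are linearly independent.*

*(c) Let $\Sigma=I$. Suppose $G(m)=h^*I$ and $G$, as a map from $\Gamma$ to symmetric matrices, is a submersion at $m$. Then every trajectory starting near $m$ converges to a point with $G=h^*I$.*

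*(d) Let $\Sigma=I$. Suppose the network output is $\sum_{k\le W}a_k\phi(z_k+c_k)$, where $\phi'>0$, the $a_k$ and $c_k$ are trainable, and the $z_k$ come from any smooth network with separate parameters. If $W>n(n+3)/2$, then every local minimizer of $\mathcal R$ on $\Gamma$ has $\lambda_{\max}(G)\ge h^*$.*

*Proof:* By (2), $g$ has the sign of $1-H(x)$, where $H(x)=\varphi(b)\sum_{k<E}q^k$. On $(0,1)$, the first factor is positive and nonincreasing in $x$, and the second has negative derivative. Also $H(0^+)=E(1-1/K)>1$. On $[1,2)$ we have $1-b\le1+|q|=x$, so $H\le1-1/K<1$. This proves the sign statement and shows that $g'(h^*)>0$.

(a) In both cases $\rho_0-\rho_1=\kappa$. For FedAvg, $\varphi\equiv\kappa$. For in-order FedCross and any entrywise nonnegative matrix $M$, we have $\|P_tM\|_F^2\ge(\alpha^2+\gamma^2)\|M\|_F^2$. Hence $\rho_k-\rho_{k+1}\le\kappa$ for every $k$. In both cases,
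$$\kappa(1-b)\le(1-b)\varphi(b)\le\kappa\qquad(0\le b<1).\tag{9}$$
At the root, $x=(1-b)\varphi(b)$, which gives the upper bound. The lower bound follows from (9) and
$$1-b\ge\frac{Ex}{1+(E-1)x}\qquad(0\le x\le1).\tag{10}$$
Inequality (10) follows from the AM–GM bound $(1-x)^{E-1}(1+(E-1)x)\le1$.

(b) If $G=h^*I$, then $A=0$ by Lemma III.5. Conversely, linear independence forces $A=0$ at an equilibrium. Equation (7) then gives $g(h)=0$ for every eigenvalue $h$.

(c) Put $V=\mathcal R-n\psi(h^*)$. Since $g'(h^*)>0$, we have $V\asymp\|G-h^*I\|_F^2$ near $m$. The submersion property gives $|\nabla_\Gamma V|\ge c\sqrt V$ there. Hence $V$ decays exponentially and the trajectory has length $O(\sqrt{V(0)})$. It therefore stays near $m$ and converges.

(d) Shift the output weights to $a+\tau\zeta$. Both $F$ and $J$ are affine in $\tau$, and we write $J(\tau)=J+\tau J_\zeta$. Keeping $F$ fixed imposes $n$ linear conditions on $\zeta$. Requiring $JJ_\zeta^\top+J_\zeta J^\top=0$ imposes $n(n+1)/2$ more. So a nonzero solution $\zeta$ exists.

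The columns of $J_\zeta$ belonging to the biases have entries $\zeta_k\phi'(z_k+c_k)$, so $J_\zeta\neq0$. For small $\tau$, the shifted point lies in $\Gamma$ and $G(\tau)=G+\tau^2J_\zeta J_\zeta^\top$. The derivative of $\mathcal R$ with respect to $\tau^2$ is $\frac12\operatorname{tr}(g(G)J_\zeta J_\zeta^\top)$. It is negative if $\lambda_{\max}(G)<h^*$. $\square$

For FedAvg, part (a) gives $\eta h^*\ge1-2/K$. Under the conditions of part (d), its regularizer therefore has no local minimizer flatter than $(1-2/K)/\eta$, at any network depth. The regularizer of in-order FedCross penalizes every eigenvalue above $2\alpha(1-\alpha)/\eta$.

### B. Separation in Sparse Regression (RQ2)

#### 1) Settings

The target $\beta^*\in\mathbb R^d$ has entries $\pm1/s$ on a set $\Omega$ of size $s$ and is zero elsewhere. The design $X\in\mathbb R^{n\times d}$ has unit columns and satisfies
$$XX^\top=\tfrac dnI,\qquad n\le\frac d{64s},\qquad \|\delta_\Omega\|_1\le\tfrac14\|\delta_{\Omega^c}\|_1\ \text{ for all }\delta\in\ker X.\tag{11}$$

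When $d$ is a power of two, such designs exist for every $n$ with $Cs\log^4d\le n\le d/(64s)$. Indeed, some $O(s\log^4d)$ rows of a Hadamard matrix, rescaled, have restricted isometry constant $\delta_{2s}\le0.1$ [13]. This gives the last condition in (11) with constant $\sqrt2\delta_{2s}/(1-\delta_{2s})<1/4$ [14]. Adding rows preserves that condition.

The model is the diagonal linear network $F(w)=X\beta$, where $w=(w^+,w^-)$, $p^\pm=(w^\pm)^2$ entrywise, and $\beta=(p^+-p^-)/2$. Client $j$ has squared loss with labels $y+\sigma\xi_j$, where $y=X\beta^*$ and $\Sigma=I$. The prediction error on isotropic test inputs is $\|\beta-\beta^*\|_2^2$.

For nonnegative vectors, write $\mathrm{KL}(p'\|p)=\sum_k[p'_k\log(p'_k/p_k)-p'_k+p_k]$. Fix any scale $u>0$. Training starts at the positive weights whose square $p_0$ minimizes $\mathrm{KL}(p\|u\mathbf 1)$ subject to $F=y$. These are the interpolants reached by centralized gradient flow from a uniform initialization. Their predictors range from $\beta^*$ as $u\to0$ to the minimum Euclidean norm solution as $u\to\infty$ [15]. The use of relative entropy below follows this mirror-descent view of diagonal networks.

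Let $p^*=2(\beta^*_+,\beta^*_-)$ consist of twice the positive and negative parts of $\beta^*$, and let $D_0=\mathrm{KL}(p^*\|p_0)$.

#### 2) Comparison of the Two Methods

**Theorem 4.** *In this setting, let $K\ge2$, let $E\ge3$ be odd, and let $\eta\le\min\{1/64,\ 1/(4E(D_0+3))\}$. In each case below, the solution of (1) exists for all time.*

*(a) For FedAvg, and for every schedule satisfying Assumption III.2 with $h^*\ge16$, we have $G(\tau)\to h^*I$ and $\beta(\tau)\to\beta^\infty$, where*
$$\|\beta^\infty-\beta^*\|_2\ge\tfrac34\|\beta^*\|_2 .$$

*(b) For in-order FedCross with $\varepsilon:=10n(1-\alpha)/\eta<1/s$,*
$$\limsup_{\tau\to\infty}\|\beta(\tau)-\beta^*\|_1\le\varepsilon .$$
*For the uncoupled flow, $\beta(\tau)\to\beta^*$.*

*Proof:* Let $x_1,\dots,x_{2d}$ be the columns of $[X,-X]$. Then $F=\frac12\sum_kp_kx_k$ and $G=\sum_kp_kx_kx_k^\top$. Equation (1) becomes
$$\frac{d}{d\tau}\log p_k=-2\big(x_k^\top Ax_k+x_k^\top\lambda\big),\tag{12}$$
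where the multiplier $\lambda$ keeps $F=y$. For any nonnegative interpolant $p'$ with matrix $G'=\sum_kp_k'x_kx_k^\top$, the multiplier cancels and
$$\frac d{d\tau}\mathrm{KL}(p'\|p)=-2\langle A,\,G-G'\rangle .\tag{13}$$

*(a), convergence.* For FedAvg, Theorem 3(a) gives $h^*\ge1/(4\eta)\ge16$. Put
$$\bar p=\frac{nh^*}{2d},\qquad \hat\beta=\frac ndX^\top y,\qquad \hat p^\pm=\bar p\,\mathbf 1\pm\hat\beta .$$
Since $|y|\le1$, we have $|\hat\beta_k|\le n/d<\bar p$. Thus $\hat p$ is a strictly positive interpolant, and its matrix is $h^*I$.

Let $h_1,\dots,h_n$ be the eigenvalues of $G$. By (13) and the sign of $g$,
$$\frac d{d\tau}\mathrm{KL}(\hat p\|p)=-2\sum_ag(h_a)(h_a-h^*)\le0.\tag{14}$$
So $p$ stays in a compact subset of the open orthant, where $G\succ0$.

Because $E$ is odd, $b\to-1$ as $h\to2/\eta$, and the bracket in (2) tends to $2/K$. Hence $\psi(h)\to\infty$. Since $\psi$ is bounded below and $\mathcal R$ is nonincreasing, the eigenvalues stay away from $2/\eta$. The trajectory therefore stays in a compact subset of $\Gamma$ and exists for all time.

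The right side of (14) is integrable and uniformly continuous, so it tends to zero and $G\to h^*I$. Let $p^\infty$ be a limit point. Equation (14) also holds with $p^\infty$ in place of $\hat p$. The resulting divergence is nonincreasing and vanishes along a subsequence, so $p\to p^\infty$.

*(a), error of the limit.* By the optimality condition for $p_0$, equation (12) and $|x_k|=1$, there are a matrix $M$ and a vector $z$ with
$$\log(p_k^\infty/\bar p)=x_k^\top Mx_k+x_k^\top z\quad\text{for all }k.$$
The vectors $\hat p$ and $p^\infty$ have the same $F$ and the same $G$. Hence $\sum_k(\hat p_k-p_k^\infty)\log(p_k^\infty/\bar p)=0$, and
$$\mathrm{KL}(p^\infty\|\bar p\mathbf 1)=\mathrm{KL}(\hat p\|\bar p\mathbf 1)-\mathrm{KL}(\hat p\|p^\infty)\le\frac{2|\hat\beta|^2}{\bar p}\le\frac4{h^*}.$$

Each summand on the left is nonnegative and is at least $\theta p^\infty_k-\bar p(e^\theta-1)$ for every real $\theta$. For each index in $\Omega$, use $\theta=16/h^*\le1$ on the larger of its two coordinates and $-\theta$ on the other. Since $\cosh\theta-1\le\theta^2$, we obtain
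$$\|\beta^\infty_\Omega\|_1\le\frac2{h^*\theta}+s\bar p\theta=\frac18+\frac{8sn}d\le\frac14 .$$
Thus $\|(\beta^\infty-\beta^*)_\Omega\|_1\ge3/4$. The claim follows from the Cauchy–Schwarz inequality and $\|\beta^*\|_2=s^{-1/2}$.

*(b).* Split $g=g_0-g_1$, where
$$g_0=\frac{\eta(1-b)}{h(2-\eta h)},\qquad g_1=\frac{(1-b)^2\varphi(b)}{h^2(2-\eta h)}\ge0 .$$
Put $a=\eta^2E/3$, and suppose for now that $\operatorname{tr}G\le1/(2\eta E)$. From (9), (10) and $1-b\le E\eta h$, every eigenvalue satisfies
$$a\le g_0(h)\le2a,\qquad h\,g_1(h)\le2a\kappa/\eta .$$
For the uncoupled flow, $g_1=0$ and we take $\kappa=\varepsilon=0$.

For $k\le d$, let $\omega_k=x_k^\top g_0(G)x_k\in[a,2a]$ and $\mu_k=\min(p_k^+,p_k^-)$. Let $\delta=\beta-\beta^*\in\ker X$, and let $G^*$ be the matrix of $p^*$. By (11),
$$\begin{aligned}\langle g_0(G),G-G^*\rangle&=2\sum_{k\le d}\omega_k\big(\mu_k+|\beta_k|-|\beta_k^*|\big)\\&\ge2a\big(\|\mu\|_1+\|\delta_{\Omega^c}\|_1-2\|\delta_\Omega\|_1\big)\\&\ge2a\big(\|\mu\|_1+\tfrac25\|\delta\|_1\big)\ \ge\ \tfrac{2a}5\|p-p^*\|_1 .\end{aligned}$$
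The last step uses $\|p-p^*\|_1\le2\|\mu\|_1+2\|\delta\|_1$.

Also $\langle g_1(G),G-G^*\rangle\le\operatorname{tr}(g_1(G)G)\le2an\kappa/\eta$. Since $\kappa\le2(1-\alpha)$, equation (13) gives, for $D=\mathrm{KL}(p^*\|p)$,
$$\dot D\le-\frac{4a}5\big(\|p-p^*\|_1-\varepsilon\big).\tag{15}$$

If $\|p-p^*\|_1\le1/s$, then $D\le\|p-p^*\|_1$. Indeed, a coordinate with $p^*_k=2/s$ contributes at most $(p_k-p_k^*)^2/p_k\le|p_k-p_k^*|$, and every other coordinate contributes $p_k$. Hence, for any $\varepsilon'\in(\varepsilon,1/s]$, inequality (15) makes $D$ decrease at a fixed positive rate whenever $D>\varepsilon'$. In particular, $D\le\max(D_0,1)$.

Each summand of $D$ is at least $p_k/2-p_k^*\log2$. Therefore
$$\operatorname{tr}G=\|p\|_1\le2D+3\le2D_0+5<\frac1{2\eta E}.$$
So the provisional bound on $\operatorname{tr}G$ holds initially and is never violated.

The matrix $A$ is bounded on this range. By (12), each product $p_k^+p_k^-$ decays at most exponentially. As $p$ is bounded above, no coordinate reaches zero in finite time, and the solution exists for all time.

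We conclude that $\limsup D\le\varepsilon$. Finally, $\|\delta_{\Omega^c}\|_1\le D/2$, and (11) gives $\|\delta\|_1\le\frac58D$. $\square$

Theorems 1 and 2 transfer this result to the algorithms. Theorem 2 applies because $J(m)m=2y\ne0$. For any accuracy $\epsilon>0$, choose $T$ large, then $\alpha$ close to one, and then $\sigma$ small. At round $\lfloor T/\sigma^2\rfloor$, with probability arbitrarily close to one, both FedCross variants have relative error at most $\epsilon$, while FedAvg has relative error at least $3/4-\epsilon$. The methods use the same clients, initialization, local training and communication.

### C. Discussion

#### 1) Choice of Hyperparameters

The product $\eta h^*$ depends only on $E$ and the schedule. Reducing the step size at fixed $\alpha$ therefore raises the set point, and Theorem 4(a) eventually applies to in-order FedCross as well. Keeping $(1-\alpha)/\eta$ small prevents this.

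#### 2) Limitations

The limit $\sigma\to0$ is taken with the dimension and all hyperparameters fixed. The middleware models then remain close to one another, so the theory does not explain the collapse at $\alpha=0.999$ reported in [2]. Minibatch noise, momentum and the initial approach to $\Gamma$ are not covered.

Global convergence is proved only for the diagonal network. The separation concerns long-run behavior, and it does not exclude success of FedAvg with one local step, one client per round or early stopping. For lowest-similarity selection, we prove closeness to the uncoupled flow but do not compute a set point.

## V. Conclusions

In the small-heterogeneity limit, the aggregation schedule determines a target curvature for federated training with several local steps. It is close to $1/\eta$ for FedAvg with many clients per round, and at most $2\alpha(1-\alpha)/\eta$ for in-order FedCross. This gives a quantitative mechanism for the flatter valleys observed with $\alpha$ near one. In sparse regression, the same mechanism separates recovery from polylogarithmically many inputs from failure with linearly many, at fixed sparsity.

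## References

[1] B. McMahan, E. Moore, D. Ramage, S. Hampson and B. Agüera y Arcas, "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[2] M. Hu et al., "FedCross: Towards accurate federated learning via multi-model cross-aggregation," arXiv:2210.08285.

[3] G. Blanc, N. Gupta, G. Valiant and P. Valiant, "Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process," COLT, 2020.

[4] A. Damian, T. Ma and J. D. Lee, "Label noise SGD provably prefers flat global minimizers," NeurIPS, 2021.

[5] Z. Li, T. Wang and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," ICLR, 2022.

[6] X. Gu, K. Lyu, L. Huang and S. Arora, "Why (and when) does local SGD generalize better than SGD?" ICLR, 2023.

[7] Y. Dandi, L. Barba and M. Jaggi, "Implicit gradient alignment in distributed and federated learning," arXiv:2106.13897.

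[8] J. Lim, S. Kim and S.-M. Moon, "Convergence analysis of federated learning methods using backward error analysis," arXiv:2503.03139.

[9] D. Caldarola, B. Caputo and M. Ciccone, "Improving generalization in federated learning by seeking flat minima," arXiv:2203.11834.

[10] T. Zhu, F. He, K. Chen, M. Song and D. Tao, "Decentralized SGD and average-direction SAM are asymptotically equivalent," arXiv:2306.02913.

[11] Z. Wang and M. Johansson, "Decentralized SGD with controlled disagreement finds flatter minima," arXiv:2602.02899.

[12] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," AISTATS, 2016.

[13] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," Comm. Pure Appl. Math., vol. 61, 2008.

[14] E. Candès, "The restricted isometry property and its implications for compressed sensing," C. R. Math., vol. 346, 2008.

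[15] B. Woodworth et al., "Kernel and rich regimes in overparametrized models," COLT, 2020.
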